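# THE SAMPLE COMPLEXITY OF EQUIVARIANT ALGORITHMS IN PAC CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a group acts on inputs and labels and maps a hypothesis class to itself. We determine what it costs a classification algorithm to respect this symmetry, for every group. Distributions are discrete, and algorithms may be improper and may abstain at the price of an error. For any non-degenerate class, the optimal realisable sample complexity of equivariant algorithms is $\Theta((\mathrm{DS}+\mathrm{Cur}+\log(1/\delta))/\epsilon)$. Here $\mathrm{DS}$ is the Daniely–Shalev-Shwartz dimension and $\mathrm{Cur}$, which we call the Curie dimension, measures how many examples it takes to break the symmetry. We also find the agnostic rate up to logarithmic factors. The extra term costs only a constant factor for finite label sets, and is at most $d$ for linear actions on labels in $\mathbb R^d$, without compactness or amenability. It can also be infinite: some classes are learnable at rate $1/n$ but cannot be learned by any equivariant algorithm. A connected Lie group admits such a class, with continuous actions, if and only if it is not amenable.

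## 1 INTRODUCTION

A guiding principle of geometric machine learning is that a symmetric problem should be solved by a symmetric method. Elesedy (2022) studies this principle in the PAC framework. For a compact group and a class of invariant or equivariant hypotheses, that work reduces learning to a problem on orbit representatives, provided that the algorithm itself respects the symmetry. This raises a prior question: is anything lost by considering only such algorithms?

The question arises whenever the group maps the hypothesis class to itself, whether or not it fixes each hypothesis. The relevant algorithms are the *equivariant* ones, for which transforming the training data transforms the learned predictor in the same way. Least squares, kernel methods with an invariant kernel and gradient descent from an isotropic initialisation are familiar examples, each for a suitable group. The classical justification for restricting to them is the Hunt–Stein theorem. It averages over the group and needs amenability, so it does not cover the general linear group or the Lorentz group.

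There is also an elementary obstruction, known as Curie's principle. If a group element fixes the training sample and the test input, then an equivariant algorithm cannot prefer a label to its image under that element. We show that in distribution-free classification this is the only obstruction, and that its cost is additive.

**Contributions** Section 2 sets out the model, in which distributions are discrete and algorithms may be improper and may abstain, and defines the Curie dimension. Theorem 3.2 makes an arbitrary algorithm equivariant, for any group and any bounded loss preserved by it, using set-valued predictions where necessary. The method is to pass to an orbit representative of the sample while concealing which input is the test point. Our main results are Theorems 4.1 and 4.2. For non-degenerate classes they give the optimal rates of equivariant classification, up to absolute constants in the realisable case and up to logarithms in the agnostic case. Section 5 bounds the Curie dimension for the usual kinds of symmetry. It also shows, in Theorem 5.2, that for every group with a non-abelian free subgroup there is a learnable class that can only be learned by breaking the symmetry. All proofs are in the appendices.

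## 2 PRELIMINARIES

**Notation and Technicalities** An arbitrary group $\mathcal G$ acts on a set of inputs $\mathcal X$ and a set of labels $\mathcal Y$, with $|\mathcal Y|\ge2$. It acts diagonally on $\mathcal Z=\mathcal X\times\mathcal Y$ and on tuples, and on functions by $(g\cdot h)(x)=gh(g^{-1}x)$. The hypothesis class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is non-empty and *$\mathcal G$-closed*, meaning $g\cdot\mathcal H=\mathcal H$ for all $g$. All distributions on $\mathcal Z$ have countable support.

The loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ satisfies $\ell(gu,gy)=\ell(u,y)$. We fix a $\mathcal G$-invariant metric $\rho$ on $\mathcal Y$ with $|\ell(u,y)-\ell(u,y')|\le\rho(y,y')$. The discrete metric always qualifies. *Classification* is the case $\ell(u,y)=\rho(u,y)=\mathbb 1\{u\ne y\}$.

Symmetric data may leave no single label that can be output symmetrically. We therefore let a prediction be a non-empty set $U\subseteq\mathcal Y$, charged at its worst member: $\ell(U,y)=\sup_{u\in U}\ell(u,y)$. Labels are identified with singletons. In classification any larger set is an abstention and has loss $1$. These conventions are discussed in Appendix A.

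**PAC Learning** A predictor $f$ maps inputs to predictions. Its risk is $R(f)=\mathbb E[\ell(f(X),Y)]$ and its excess risk is $R(f)-\inf_{h\in\mathcal H}R(h)$. An algorithm maps a finite sequence of examples to a possibly random predictor. A sequence is *consistent*, and a distribution is *realisable*, if it lies on the graph of some $h\in\mathcal H$. We write $m(\epsilon,\delta)$ for the least sample size at which some algorithm has risk at most $\epsilon$ with probability at least $1-\delta$, on every realisable distribution. The class is *learnable* if $m$ is always finite.

**Definition 2.1** (Equivariant algorithm). An algorithm $\texttt{alg}$ is *equivariant* if $\texttt{alg}(gS)$ and $g\cdot\texttt{alg}(S)$ have the same law for all samples $S$ and all $g\in\mathcal G$. We define $m_{\mathcal G}(\epsilon,\delta)$ and *equivariant learnability* as above, allowing only these algorithms.

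The invariant algorithms of Elesedy (2022), which return equivariant hypotheses, are a special case.

**Definition 2.2** (DS and Natarajan dimensions). A *pseudo-cube* is a finite non-empty set $F\subseteq\mathcal Y^n$ such that, for each $v\in F$ and each $i$, some element of $F$ differs from $v$ in exactly coordinate $i$. The dimension $\mathrm{DS}$ of $\mathcal H$ is the supremum of the $n$ for which the restriction of $\mathcal H$ to some $n$ inputs contains a pseudo-cube (Daniely & Shalev-Shwartz, 2014). The Natarajan dimension $\mathrm{Nat}$ is defined in the same way, using products of two-element sets.

We call $\mathcal H$ *non-degenerate* if two of its members agree at one input and disagree at another.

### 2.1 THE CURIE DIMENSION

**Definition 2.3** (Curie dimension). Let $\gamma\ge0$. Examples $(x_1,y_1),\dots,(x_n,y_n)$ are *$\gamma$-independent* if there are *witnesses* $g_1,\dots,g_n\in\mathcal G$ with
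$$g_ix_j=x_j\ \text{ for all }j,\qquad g_iy_j=y_j\ \text{ for }j\ne i,\qquad \rho(g_iy_i,y_i)>\gamma .$$
Let $\mathrm{Cur}_\gamma(\mathcal H)$ be the supremum of the lengths of consistent $\gamma$-independent sequences. The *Curie dimension* is $\mathrm{Cur}=\mathrm{Cur}_0(\mathcal H)$. We write $\mathrm{Cur}^*$ for the same supremum at $\gamma=0$ without the requirement of consistency.

In words, each label can be moved by a symmetry that leaves the rest of the data in place. If every hypothesis is an equivariant function, then $gx=x$ implies $gh(x)=h(x)$, so $\mathrm{Cur}=0$.

## 3 LEARNING WITH EQUIVARIANT ALGORITHMS

We begin with the obstruction. It holds on a single task, even for an algorithm designed with knowledge of that task.

**Proposition 3.1.** Let $\ell=\rho$ and let $b$ be an integer with $2\le b\le\mathrm{Cur}_\gamma(\mathcal H)$. For each $n\geq1$ there is a realisable distribution on which every equivariant algorithm with $n$ examples has expected risk at least
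$$\frac\gamma4\min\Big\{1,\frac{b-1}{2n}\Big\}.$$

For the converse we cannot average over $\mathcal G$. Instead we use part of the data to choose a frame and run a given algorithm in that frame. The frame has to depend on the test input, since the training sample need not pin down the action on $\mathcal X$. But a frame that depends on the test input could invalidate the guarantee of the given algorithm. We resolve this by hiding the test input among training inputs whose labels play no part in choosing the frame.

**The Construction** Fix an algorithm $\texttt A$, integers $k,m,N\ge1$ and a scale $\gamma\ge0$. A *context* is an element $c$ of $\mathcal Z^k\times\mathcal X^{N+1}$. Choose a representative $\pi(c)$ of each $\mathcal G$-orbit of contexts. For each representative, with stabiliser $K$, choose a map $\sigma:\mathcal Y\to\mathcal Y$ that sends every $K$-orbit to one of its points. Call a label *settled* if its $K$-orbit has $\rho$-diameter at most $\gamma$.

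Given $k+N$ examples and a test input $x$, the algorithm $\texttt B$ does the following.

1. Shuffle the examples and call the first $k$ of them the *anchors* $z_1,\dots,z_k$. Insert $x$ among the inputs of the others at a uniformly random position $J$. This gives $x'_1,\dots,x'_{N+1}$, with known labels $y'_j$ for $j\ne J$.
2. Let $c=(z_1,\dots,z_k,x'_1,\dots,x'_{N+1})$ and take any $a\in\mathcal G$ with $ac=\pi(c)$.
3. For $j\ne J$, put $w_j=(ax'_j,\sigma(ay'_j))$ if $ay'_j$ is settled, and $w_j=az_1$ otherwise.
4. Draw $m$ indices other than $J$, uniformly with replacement, and train $\texttt A$ on the corresponding $w_j$. If its prediction at $ax$ is $U$, output $a^{-1}KU$.

Let $\mathcal H^\gamma$ be the class of functions within uniform $\rho$-distance $\gamma$ of some member of $\mathcal H$. It is $\mathcal G$-closed, and $\mathcal H^0=\mathcal H$.

**Theorem 3.2.** The algorithm $\texttt B$ is equivariant and has the following guarantees.

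1. Suppose that $\texttt A$, with $m$ examples, has expected risk at most $\epsilon$ on every $\mathcal H^\gamma$-realisable distribution. Then on every $\mathcal H$-realisable distribution $\texttt B$ has expected risk at most
$$\Big(1+\frac1N\Big)^m\epsilon+\gamma+\frac{\mathrm{Cur}_\gamma(\mathcal H)}{k+1}.$$
2. Let $\gamma=0$. Suppose that $\texttt A$, with $m$ examples, has expected excess risk at most $\epsilon$ on every distribution. Then on every distribution $\texttt B$ has expected excess risk at most
$$\epsilon+\frac m{N+1}+\frac{2\,\mathrm{Cur}^*}{k+1}.$$

**Example 3.3** (Linear outputs). Let $\mathcal G$ act linearly on $\mathcal Y\subseteq\mathbb R^d$ and in any way on $\mathcal X$. In an independent sequence, $g_i$ moves $y_i$ and fixes the span of the other labels. The labels are therefore linearly independent, and $\mathrm{Cur}^*\le d$. Any algorithm that achieves expected error $\epsilon$ from $m$ examples can thus be made equivariant with expected error $O(\epsilon)$. This takes $O(m+d/\epsilon)$ examples in the realisable case and $O((m+d)/\epsilon)$ in the agnostic case. Neither bound depends on the group or on the dimension of the inputs.

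For metric losses, Proposition 3.1 and Theorem 3.2 match once small label noise is allowed. Say that $\mathcal H$ is *stably learnable* if for every $\epsilon>0$ there are $\eta>0$, a sample size and an algorithm with expected risk at most $\epsilon$ on all $\mathcal H^\eta$-realisable distributions.

**Corollary 3.4.** Let $\ell=\rho$. Then $\mathcal H$ is stably learnable by equivariant algorithms if and only if it is stably learnable and for every $\gamma>0$ there is $\eta>0$ with $\mathrm{Cur}_\gamma(\mathcal H^\eta)<\infty$.

## 4 OPTIMAL RATES FOR CLASSIFICATION

In this section and the next, the loss is the classification loss.

**Theorem 4.1.** The class $\mathcal H$ is equivariantly learnable if and only if $\mathrm{DS}$ and $\mathrm{Cur}$ are finite. If $\mathcal H$ is non-degenerate, then for all $\epsilon,\delta\in(0,1/8]$
$$m_{\mathcal G}(\epsilon,\delta)=\Theta\left(\frac{\mathrm{DS}+\mathrm{Cur}+\log(1/\delta)}{\epsilon}\right),$$
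with absolute constants. The lower bound holds for randomised algorithms, and the upper bound is attained by a deterministic one.

For the trivial group this is the theorem of Pabbaraju (2026). Comparing the two cases gives
$$m_{\mathcal G}(\epsilon,\delta)=\Theta\big(m(\epsilon,\delta)+\mathrm{Cur}/\epsilon\big).$$
In particular, breaking the symmetry at random, while preserving it in law, saves at most a constant factor.

In the agnostic setting the observed labels need not come from any hypothesis, and $\mathrm{Cur}^*$ may be infinite. Nevertheless the cost is still governed by $\mathrm{Cur}$, and it enters only the $1/n$ term.

**Theorem 4.2.** Let $\mathcal H$ be non-degenerate. Let $\mathcal E_{\mathcal G}(n)$ be the infimum, over equivariant algorithms with $n\ge6$ examples, of the worst-case expected excess risk. There are absolute constants $c,C>0$ such that
$$c\min\left\{1,\ \sqrt{\frac{\mathrm{Nat}}n}+\frac{\mathrm{DS}+\mathrm{Cur}}n\right\}\le\mathcal E_{\mathcal G}(n)\le C\left(\sqrt{\frac{\mathrm{Nat}\,\log^3n}n}+\frac{(\mathrm{DS}+\mathrm{Cur})\log^2n}n\right).$$
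The upper bound is attained by a deterministic algorithm.

## 5 IMPLICATIONS FOR PARTICULAR GROUPS

Whether symmetry is costly now comes down to comparing $\mathrm{Cur}$ with $\mathrm{DS}$.

**Proposition 5.1.**

1. If $\mathcal Y$ is finite, then $\mathrm{Cur}\le\mathrm{DS}$.
2. If $\mathcal G$ is amenable as a discrete group, then $\mathrm{Cur}\le2\,\mathrm{DS}$.
3. If every proper subgroup of $\mathcal G$ is amenable as a discrete group, then $\mathrm{Cur}\le2\,\mathrm{DS}+1$.
4. If $\mathcal G$ is an amenable Lie group acting continuously on Hausdorff spaces $\mathcal X$ and $\mathcal Y$, then $\mathrm{Cur}\le2\,\mathrm{DS}+\dim\mathcal G$.

By the first part, equivariance under any group costs at most a constant factor in realisable classification with finitely many labels. The third part shows that a non-amenable group can preserve the learnability of every class, since there are non-amenable groups whose proper subgroups are all cyclic (Ol'shanskii, 1980).

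No such comparison holds in general. Let $\Gamma$ be the free product of non-trivial groups $C_x$, one for each input $x$. Let $\Gamma^x$ be generated by all the factors except $C_x$. The *word class* consists of the functions
$$h_w(x)=w\Gamma^x,\qquad w\in\Gamma,$$
with $\Gamma$ acting trivially on inputs and by left multiplication on cosets. We may identify $h_w(x)$ with the reduced word $w$ cut off after its last letter from $C_x$, or with the empty word if there is no such letter.

The word class is easy to learn. Take the longest word $u$ among the observed labels and predict with $h_u$. This errs only if the test label is longer than all the training labels, which has probability at most $1/(n+1)$. However, word length is not $\Gamma$-invariant. The factor $C_x$ moves $h_1(x)$ and fixes every other label of $h_1$, so an equivariant algorithm cannot determine $h_1(x)$ without seeing it.

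**Theorem 5.2.** Let $\mathcal G$ contain a non-abelian free subgroup. There are actions of $\mathcal G$ and a $\mathcal G$-closed class with $\mathrm{DS}=1$ and $\mathrm{Cur}=\infty$ such that:

1. some algorithm with $n$ examples has expected risk at most $1/(n+1)$ on every realisable distribution;
2. for every $n$ and $\eta>0$ there is a realisable distribution on which every equivariant algorithm with $n$ examples has risk at least $1-\eta$ almost surely.

If $\mathcal G$ is countable, so are $\mathcal X$ and $\mathcal Y$. If $\mathcal G$ is a Lie group and the free subgroup is discrete, the spaces are Hausdorff and the actions are continuous.

**Corollary 5.3.** A connected Lie group $\mathcal G$ is amenable if and only if, for all continuous actions on Hausdorff spaces $\mathcal X$ and $\mathcal Y$, every learnable $\mathcal G$-closed class is equivariantly learnable.

**Example 5.4** (Lorentz symmetry). The cost $d/\epsilon$ in Example 3.3 is necessary. Take $d\ge3$ inputs and let each $C_x$ have order two. Then $\Gamma$ is a Coxeter group. Its reflection representation on $\mathbb R^d$ preserves the form with $1$ on the diagonal and $-1$ elsewhere, which has Lorentz signature $(d-1,1)$. The stabiliser of the dual basis vector $\omega_x$ is $\Gamma^x$ (Humphreys, 1990, Section 5.13). So $h_w(x)=w\omega_x$ realises the word class with labels in $\mathbb R^d$, and $\mathrm{DS}=1$ while $\mathrm{Cur}=d$. At constant confidence, $m=\Theta(1/\epsilon)$ and $m_\Gamma=\Theta(d/\epsilon)$.

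**Example 5.5** (Learning principles that ignore names). Consider a general principle that assigns an algorithm to every class and commutes with renaming inputs and labels. On a given class it is equivariant under all renamings that preserve the class. By Theorem 5.2, no such principle learns every learnable class over countably infinite input and label sets, even with randomisation.

## 6 RELATED WORK

Our starting point is the use of orbit representatives by Elesedy (2022). We apply the same idea to samples in place of single inputs.

**Equivariant Procedures** The Hunt–Stein theorem and its relation to amenability are surveyed by Bondar & Milnes (1981), together with classical counterexamples for free groups and the general linear group. Using a few observations as a coordinate system is the transformation–retransformation method of Chakraborty & Chaudhuri (1996) for affine equivariant estimation. Theorem 3.2 extends this idea to actions for which no finite sample determines a frame. The principle of Curie (1894) has been discussed for equivariant networks by Smidt et al. (2021) and Kaba & Ravanbakhsh (2023).

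**Symmetry and Sample Complexity** Ng (2004), Li et al. (2021) and Abbe & Boix-Adserà (2022) obtain lower bounds from the fact that an equivariant algorithm that learns a target must learn its whole orbit. For distribution-free classification, our results show that this argument is tight when the label set is finite, and identify what it misses otherwise. Elesedy & Zaidi (2021) prove a strict benefit from symmetry of the target, and Shao et al. (2022) study PAC learning of invariant binary targets. Li (2026) relates the learning of maps $x\mapsto gx$ to the height of the action, the largest size of a set that is independent with respect to pointwise stabilisers. The Curie dimension is a relative version of height, in which the inputs are held fixed and the labels come from a hypothesis. Our count of unsettled labels is the leave-one-out argument familiar from the closure algorithm (Helmbold et al., 1990).

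**Multiclass Learning** One-inclusion algorithms are due to Haussler et al. (1994). Daniely & Shalev-Shwartz (2014) introduced the DS dimension and compared PAC and leave-one-out errors by resampling, as we do in Theorem 3.2. Brukhim et al. (2022) proved that the DS dimension characterises learnability. They also gave a tree class of dimension one that is an infinite pseudo-cube, of which our word class is a homogeneous relative. The optimal realisable rate without symmetry is due to Pabbaraju (2026). We reproduce the linear algebra behind it in Appendix C, along with tools from Aden-Ali et al. (2023) and David et al. (2016). The proof of Theorem 4.2 follows the three stages of Cohen et al. (2025), each of which we make deterministic and equivariant.

## A DISCUSSION OF ASSUMPTIONS

**Closedness** This loses no generality. The risk of an equivariant algorithm has the same law under a distribution and under its translates. So if it learns a class $\mathcal H_0$, it learns $\mathcal G\cdot\mathcal H_0$ from the same number of examples. Theorem 4.1, applied to $\mathcal G\cdot\mathcal H_0$, therefore gives the equivariant sample complexity of $\mathcal H_0$.

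**Measurability** We use discrete distributions because orbit representatives for a general group need not be measurable. This is no restriction on countable spaces. We make no claim about measurability for continuous distributions, or about computational efficiency. Internal randomness is arbitrary, provided that a random prediction $U$ makes $\sup_{y\in V}\ell(U,y)$ measurable for each non-empty $V\subseteq\mathcal Y$. The law of a random predictor means the joint law of these variables.

**Set-Valued Predictions** Sets are of no use to an unrestricted algorithm, and allowing them only strengthens our lower bounds. They can be removed from the upper bounds in two common cases. In classification, if $\mathcal G$ fixes some label, we may output it in place of abstaining. If $\mathcal Y$ is a closed ball about the origin of a Hilbert space, the action is by linear isometries and $\ell(\cdot,y)$ is convex and continuous, we may replace $U$ by the point of least norm in its closed convex hull. Both replacements are equivariant and neither increases the loss.

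**Stability** Corollary 3.4 fails if stable learnability is replaced by learnability. Take the word class on $\mathcal X=\mathbb N$ with $C_x=\{1,s_x\}$. The parity of the number of letters $s_x$ is constant on each coset of $\Gamma^x$. Put distinct cosets of $\Gamma^x$ with equal parity at distance $2^{-x}$, and all other distinct labels at distance $1$. Let $\ell=\rho$, and let $\mathcal G\le\Gamma$ be the subgroup on which all parities vanish. The class is learnable by the longest-word rule. For $\eta<1$, the group moves the value at $x$ of a member of $\mathcal H^\eta$ by at most $2^{-x}$, so $\mathrm{Cur}_\gamma(\mathcal H^\eta)$ is finite for all $\gamma>0$.

Now let the inputs be uniform on $\{1,\dots,r\}$. Fix the training inputs and an unseen test input $x$, and let $e(w)$ be the expected loss of an equivariant algorithm when the target is $h_w$. Then $e(w)$ depends only on the coset $\mathcal Gw$. Also $e(w)+e(ws_x)\ge1$, because these two targets give the same sample and have test labels at distance $1$. Averaging over the $2^r$ parity vectors shows that some target has expected risk at least $(1-n/r)/2$. Since $r$ is arbitrary, the class is not equivariantly learnable.

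## B PROOFS

### B.1 PROOF OF PROPOSITION 3.1

*Proof.* Take a consistent $\gamma$-independent sequence of length $b$. Give its first example mass $1-p$ and each of the others, which we call rare, mass $p/(b-1)$.

Suppose that the sample $S$ omits the rare example $(x_i,y_i)$, and let $U=\texttt{alg}(S)(x_i)$. The witness $g_i$ fixes $S$ and $x_i$, so $U$ and $g_iU$ have the same law. Hence
$$\mathbb E[\ell(U,g_iy_i)]=\mathbb E[\ell(g_iU,g_iy_i)]=\mathbb E[\ell(U,y_i)].$$
By the triangle inequality $\ell(U,y_i)+\ell(U,g_iy_i)\ge\rho(y_i,g_iy_i)$. So $\mathbb E[\ell(U,y_i)]\ge\gamma/2$.

Each rare example is omitted with probability at least $1-np/(b-1)$. The part $W$ of the risk due to rare examples therefore satisfies
$$\mathbb E[W]\ge\frac{\gamma p}2\Big(1-\frac{np}{b-1}\Big).\tag{1}$$
Take $p=\min\{1,(b-1)/(2n)\}$. □

In classification $\rho(y_i,g_iy_i)=1$, so (1) holds with $\gamma$ replaced by $1$ whenever $2\le b\le\mathrm{Cur}$.

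### B.2 PROOF OF THEOREM 3.2

*Proof.* *Equivariance.* Fix all internal randomness, including that of $\texttt A$. The element $a$ is unique up to left multiplication by $K$. The points $ax'_j$ and $az_1$ are entries of $\pi(c)$, while $\sigma(ay'_j)$ and the property of being settled depend only on the orbit $Kay'_j$. So the $w_j$, the prediction $U$ and the output $a^{-1}KU$ do not depend on the choice of $a$. If $(S,x)$ is replaced by $(gS,gx)$, then $c$ becomes $gc$ and we may use $ag^{-1}$ in place of $a$. This leaves $U$ unchanged and multiplies the output by $g$.

*Few labels are unsettled.* Let $y'_J$ be the test label and put $z'_j=(x'_j,y'_j)$. The sequence
$$Z=(z_1,\dots,z_k,z'_1,\dots,z'_{N+1})$$
is exchangeable and independent of $J$. Consider the $k+1$ examples $z_1,\dots,z_k,z'_J$. Call one of them essential if some group element moves its label by more than $\gamma$ while fixing all inputs in $Z$ and the other $k$ of these labels. The essential examples form a $\gamma$-independent sequence. Since $\mathcal G$ acts by isometries and $a^{-1}Ka$ is the stabiliser of $c$, the example $z'_J$ is essential exactly when $ay'_J$ is unsettled. By exchangeability,
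$$\mathbb P(ay'_J\text{ is unsettled})\le\frac b{k+1},\tag{2}$$
where $b=\mathrm{Cur}_\gamma(\mathcal H)$ in part 1 and $b=\mathrm{Cur}^*$ in part 2.

*Comparison with $\texttt A$.* Condition on $Z$. This fixes $c$, $K$, $\sigma$ and a choice of $a$, and leaves $J$ uniform. Define $w_j$ as in step 3 for all $N+1$ indices, and let $Q$ be the law of $w_j$ for uniform $j$. Draw $m$ indices independently and uniformly from all $N+1$, train $\texttt A$ on the corresponding examples, and let $L_j$ be its loss on $w_j$. The average of $\mathbb E[L_j]$ over $j$ is the expected risk of $\texttt A$ under $Q$.

Let $E_j$ be the event that index $j$ is not drawn. When $J=j$, the indices used by $\texttt B$ have the law of these indices conditioned on $E_j$. If $ay'_j$ is settled, then
$$\ell(a^{-1}KU,y'_j)=\sup_{\kappa\in K}\ell(U,\kappa ay'_j)\le\ell(U,\sigma(ay'_j))+\gamma .$$
Write $\theta$ for the fraction of indices with unsettled labels. Then
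$$\mathbb E[\text{loss of }\texttt B\mid Z]\le\theta+\gamma+\frac1{N+1}\sum_j\mathbb E[L_j\mid E_j],\tag{3}$$
and $\mathbb E[\theta]\le b/(k+1)$ by (2).

*Part 1.* Let $h$ be the target. Modify $a\cdot h\in\mathcal H$ by applying $\sigma$ to each of its settled values. The result lies in $\mathcal H^\gamma$. Its graph contains every $w_j$, including $az_1$, whose label is fixed by $K$. So $\texttt A$ has expected risk at most $\epsilon$ under $Q$. Since $L_j\ge0$,
$$\mathbb E[L_j\mid E_j]\le\mathbb E[L_j]/\mathbb P(E_j)=(1+1/N)^m\,\mathbb E[L_j].$$
Substituting in (3) proves the claim.

*Part 2.* Since $L_j\in[0,1]$, we have $\mathbb E[L_j\mid E_j]\le\mathbb E[L_j]+m/(N+1)$. With $\gamma=0$, we have $w_j=az'_j$ whenever the label is settled. So for any $h\in\mathcal H$, the risk of $a\cdot h$ under $Q$ is at most $\theta$ plus the empirical risk of $h$ on $z'_1,\dots,z'_{N+1}$. The expected risk of $\texttt A$ under $Q$ exceeds this by at most $\epsilon$. Taking expectations in (3) bounds the expected risk of $\texttt B$ by $R(h)+\epsilon+m/(N+1)+2\mathbb E[\theta]$. □

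The proof of part 1 used only that the training and test examples are exchangeable and lie on the graph of a hypothesis. We need this below.

### B.3 PROOF OF COROLLARY 3.4

*Proof.* Suppose that for some $\gamma>0$ we have $\mathrm{Cur}_\gamma(\mathcal H^\eta)=\infty$ for all $\eta>0$. Proposition 3.1 then gives worst-case expected risk at least $\gamma/4$ for all $\eta$ and all sample sizes. This proves necessity.

Conversely, given $\epsilon$, choose $\eta_0$ and an algorithm with expected risk at most $\epsilon$ on $\mathcal H^{\eta_0}$ from $m$ examples. Put $\gamma=\min\{\epsilon,\eta_0/2\}$ and choose $\eta\le\eta_0/2$ with $\mathrm{Cur}_\gamma(\mathcal H^\eta)<\infty$. Then $(\mathcal H^\eta)^\gamma\subseteq\mathcal H^{\eta_0}$. Theorem 3.2, applied to $\mathcal H^\eta$ with $N=m$ and $k$ large, gives expected risk at most $(\mathrm e+2)\epsilon$. □

### B.4 PROOF OF THEOREM 4.1

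Call a deterministic classification algorithm an *$M$-rule* if it ignores the order of its sample and satisfies the following: in every consistent sequence, at most $M$ examples are predicted wrongly when it is trained on all the others.

**Lemma B.1.** If $\mathrm{DS}$ and $\mathrm{Cur}$ are finite, there is an equivariant $M$-rule with $M=11\,\mathrm{DS}+4\,\mathrm{Cur}+2$.

*Proof.* On samples of size $t\le1$, abstain by predicting $\mathcal Y$. For $t\ge2$, construct $\texttt B$ with $\gamma=0$, $k=\lceil t/2\rceil$ and $N=m=\lfloor t/2\rfloor$. Take for $\texttt A$ the algorithm of Lemma C.1, which has expected risk at most $\mathrm{DS}/(m+1)$.

Apply part 1 of Theorem 3.2 to a random ordering of a consistent sequence of length $t+1$. The probabilities that $\texttt B$ errs on the held-out example, summed over the $t+1$ choices of that example, total at most
$$(t+1)\Big(\frac{\mathrm e\,\mathrm{DS}}{m+1}+\frac{\mathrm{Cur}}{k+1}\Big)\le2\mathrm e\,\mathrm{DS}+2\,\mathrm{Cur}.$$
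Now predict $y$ if $\texttt B$ outputs $y$ with probability greater than $1/2$, and abstain if there is no such label. This rule is deterministic and equivariant. It ignores order because $\texttt B$ shuffles. It errs only where $\texttt B$ errs with probability at least $1/2$, which at most doubles the bound. □

The lemma holds with the same proof for a $\mathcal G$-closed class of *partial* functions. In that case, the restriction of the class to a finite set of inputs uses only the functions defined on all of that set.

*Proof of Theorem 4.1.* Lemmas B.1 and C.2 give a deterministic algorithm that uses $2\lceil8(M+\log(1/\delta))/\epsilon\rceil$ examples. It is a majority vote of equivariant predictions, so it is equivariant.

For the lower bound, let $2\le b\le\mathrm{Cur}$ and use (1) with $\gamma=1$ and $p=8\epsilon$. If $n\le(b-1)/(16\epsilon)$ then $\mathbb E[W]\ge p/4$. Since $W\le p$, this gives $\mathbb P(W>\epsilon)\ge1/7>\delta$. Hence $m_{\mathcal G}(\epsilon,\delta)\ge(\mathrm{Cur}-1)/(16\epsilon)$.

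The remaining lower bounds are standard and hold for all algorithms. If $2\le b\le\mathrm{DS}$, put the same masses on $b$ inputs that carry a pseudo-cube, and draw the target uniformly from it. Given the other labels, each label is uniform on at least two values. So (1) holds with $\gamma=1$ on average over targets, and $m(\epsilon,\delta)\ge(\mathrm{DS}-1)/(16\epsilon)$. This completes the characterisation of learnability.

Finally, suppose that two hypotheses agree at $x_0$ and disagree at $x_1$. Give these inputs masses $1-2\epsilon$ and $2\epsilon$. The sample omits $x_1$ with probability at least $\mathrm e^{-4\epsilon n}$. On that event, for one of the two targets, the algorithm errs at $x_1$ with probability at least $1/2$. So $m(\epsilon,\delta)\ge\log(1/(2\delta))/(4\epsilon)$. The three bounds together give the result. □

### B.5 PROOF OF THEOREM 4.2

*Proof.* The two uses of (1) above, with $p=\min\{1,(b-1)/(2n)\}$, give lower bounds of order $\min\{1,(\mathrm{Cur}-1)/n\}$ and $\min\{1,(\mathrm{DS}-1)/n\}$. Restricting to a product of two-element sets gives a binary problem, and hence the usual lower bound of order $\min\{1,\sqrt{\mathrm{Nat}/n}\}$ (Shalev-Shwartz & Ben-David, 2014, Chapters 28 and 29). Since $\mathrm{Nat}\ge1$, these imply the stated lower bound.

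For the upper bound, assume that the dimensions are finite. Split the data into three equal parts $S_1,S_2,S_3$. We now write $n$ for the size of each part, which affects only constants. Fix $h\in\mathcal H$, and let $(X,Y)$ be an independent test example.

*Stage 1: a finite family of predictors.* Apply Lemma C.3 to the rule of Lemma B.1 and the sample $S_1$. This gives predictors $f_I$ indexed by $I\in[n]^q$, with $q=O((\mathrm{DS}+\mathrm{Cur})\log n)$. For each $I$ the map $S_1\mapsto f_I$ is equivariant. We may assume $q\le n/2$, as the bound is otherwise trivial.

Some $f_I$ is correct on every example in $S_1$ on which $h$ is correct. Each $f_I$ is independent of at least $n-q$ of these examples. Writing $\Delta=\min_I\mathbb P(h(X)=Y\ne f_I(X)\mid S_1)$, a union bound gives $\mathbb P(\Delta>\eta)\le n^q\mathrm e^{-\eta(n-q)}$. Integrating,
$$\mathbb E[\Delta]\le\frac{q\log n+1}{n-q}.\tag{4}$$

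*Stage 2: short lists of labels.* Process the examples $(x_t,y_t)$ of $S_2$ in order, keeping a weight on each index $I$, initially $1$. Let $p_t$ be the normalised weights before round $t$, and set
$$\lambda_t(x,y)=\sum_{s<t}p_s\{I:f_I(x)=y\},\qquad r_t(I)=\mathbb 1\{f_I(x_t)=y_t,\ \lambda_t(x_t,y_t)<1\}.$$
In round $t$, double the weight of each $I$ with $r_t(I)=1$. At the end put $L(x)=\{y:\lambda_{n+1}(x,y)\ge1\}$. Then $|L(x)|\le n$, and $L$ depends equivariantly on $(S_1,S_2)$.

The total weight is multiplied by $1+\langle p_t,r_t\rangle$ in round $t$. So for each $I$,
$$\sum_tr_t(I)\le q\log_2n+\frac1{\log2}\sum_t\langle p_t,r_t\rangle .$$
Condition on $S_1$. Both $p_t$ and $\lambda_t$ are determined before round $t$, so
$$\mathbb E\sum_t\langle p_t,r_t\rangle=\mathbb E\sum_t(\lambda_{t+1}-\lambda_t)(X,Y)\,\mathbb 1\{\lambda_t(X,Y)<1\}\le2,$$
because the increments lie in $[0,1]$. As $\lambda_t$ increases with $t$, we also have $\mathbb E\sum_tr_t(I)\ge n\,\mathbb P(f_I(X)=Y\notin L(X))$. Apply these inequalities to the index attaining $\Delta$ and use (4):
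$$\mathbb P(h(X)=Y\notin L(X))\le\frac{q\log n+1}{n-q}+\frac{q\log_2n+3}n.\tag{5}$$

*Stage 3: learning within the lists.* Let $K$ be the stabiliser of $(S_1,S_2)$. Let $\mathcal H_L$ be the class of partial functions obtained by restricting each $h'\in\mathcal H$ to $\{x:h'(x)\in L(x)\}$. This class is $K$-closed. Every label in $L(x)$ has the form $f_I(x)$, so it is fixed by every element of $K$ that fixes $x$. Thus $\mathcal H_L$ has Curie dimension zero with respect to $K$.

Write $\nu=\mathrm{Nat}$, and suppose that $\mathcal H_L$ has a pseudo-cube $F$ on $r>\nu$ inputs. Then $|F|\ge2^r$ by induction, since the first coordinate takes at least two values and each slice is a pseudo-cube. A set of patterns on $r$ coordinates, with at most $n$ values per coordinate and Natarajan dimension at most $\nu$, has at most $\sum_{i\le\nu}\binom rin^{2i}$ elements (Haussler & Long, 1995). Therefore $2^r\le(\mathrm ern^2/\nu)^\nu$, and $r=O(\nu\log n)$.

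Lemma B.1 now gives a $K$-equivariant $O(\nu\log n)$-rule for $\mathcal H_L$. Choose such a rule for one representative of each $\mathcal G$-orbit of pairs $(S_1,S_2)$, and transport it to the rest of the orbit. This is well defined by $K$-equivariance. Apply Lemma C.3 to this rule and $S_3$, obtaining predictors $f'_I$ for $I\in[n]^{q'}$, with $q'=O(\nu\log^2n)$. Output the one with the least empirical risk $\hat R$ on $S_3$, breaking ties by index. The whole algorithm is deterministic and $\mathcal G$-equivariant.

The examples of $S_3$ with $h(x)=y\in L(x)$ are consistent with $\mathcal H_L$, so some $f'_I$ is correct on all of them. The expected empirical risk of the output is thus at most $R(h)+\mathbb P(h(X)=Y\notin L(X))$. Given $(S_1,S_2)$, each $f'_I$ is independent of all but $q'$ examples of $S_3$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\max_I\big(R(f'_I)-\hat R(f'_I)\big)\le\frac{q'}n+\sqrt{\frac{q'\log n}{2n}}.$$
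We may assume $q'\le n$, and adding (5) completes the proof. □

### B.6 PROOF OF PROPOSITION 5.1

*Proof.* Assume that $\mathrm{DS}$ is finite. Take a consistent independent sequence of length $n$, with label vector $y$ and witnesses $g_i$. Let $K$ be a subgroup that fixes the inputs and contains the witnesses. Since $\mathcal H$ is $\mathcal G$-closed, the orbit $Ky$ lies in the restriction of $\mathcal H$ to these inputs. For every $\kappa\in K$, the vectors $\kappa y$ and $\kappa g_iy$ differ in exactly coordinate $i$. If $\mathcal Y$ is finite then $Ky$ is a pseudo-cube, which proves part 1.

We claim that $n\le2\,\mathrm{DS}$ whenever $K$ acts on $Ky$ through a discrete amenable quotient $\Lambda$. Apply Lemma C.1 to $Ky$. For $\kappa\in\Lambda$, let $\varphi_i(\kappa)$ indicate that $\kappa y$ receives its edge in direction $i$. Then
$$\sum_i\varphi_i(\kappa)\ge n-\mathrm{DS},\qquad\varphi_i(\kappa)+\varphi_i(\kappa g_i)\le1 .$$
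By the second inequality, a right-invariant mean on $\Lambda$ gives each $\varphi_i$ value at most $1/2$. By the first, $n-\mathrm{DS}\le n/2$. This proves the claim and part 2.

For part 3, the subgroup generated by $g_2,\dots,g_n$ fixes $y_1$, so it is proper. Apply the claim to the last $n-1$ examples.

For part 4, let $K_I$ be the closed subgroup fixing all the inputs and the labels indexed by $I$. Starting from the empty set, add an index to $I$ whenever this lowers $\dim K_I$. We stop with $|I|\le\dim\mathcal G$, and the identity component $K_I^0$ then fixes every $y_j$. Being normal in $K_I$, it acts trivially on $K_Iy$. Closed subgroups and quotients of amenable locally compact groups are amenable, so $K_I/K_I^0$ is a discrete amenable group. The witnesses $g_j$ with $j\notin I$ lie in $K_I$, and the claim gives $n-|I|\le2\,\mathrm{DS}$. □

### B.7 PROOFS OF THEOREM 5.2 AND COROLLARY 5.3

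*Proof of Theorem 5.2.* We first check that every word class has DS dimension one. It contains distinct functions, and projections of pseudo-cubes are pseudo-cubes, so it suffices to exclude a pseudo-cube on two inputs $x,x'$. Let $u$ be a longest label in such a pseudo-cube, occurring at $x$, say. Consider any of its patterns $(h_w(x),h_w(x'))$ with $h_w(x)=u$. Both entries are prefixes of $w$, so $h_w(x')$ is a prefix of $u$, and therefore equals $h_u(x')$. Only one pattern has label $u$ at $x$, so that pattern has no neighbour in direction $x'$. This is a contradiction.

A non-abelian free group contains a free group $\Gamma$ on generators $s_1,s_2,\dots$. Regard it as the free product of the groups $C_x=\langle s_x\rangle$. Define
$$\mathcal X=(\mathcal G/\Gamma)\times\mathbb N,\qquad\mathcal Y=\{0\}\sqcup\bigsqcup_{x\in\mathbb N}\mathcal G/\Gamma^x,$$
with $\mathcal G$ acting on cosets and fixing $0$. For $g\in\mathcal G$ let
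$$h_g(a\Gamma,x)=\begin{cases}g\Gamma^x&\text{if }a\Gamma=g\Gamma,\\0&\text{otherwise.}\end{cases}$$
Then $g'\cdot h_g=h_{g'g}$, so the class is $\mathcal G$-closed. The statements about countability and continuity follow from the construction, since subgroups of a discrete subgroup are closed.

Consider two inputs. If they have the same first coordinate, their patterns form a copy of the patterns of the word class, together with the isolated pattern $(0,0)$. If not, every pattern has at most one non-zero entry, and a pattern with a non-zero entry has no neighbour in the other direction. In neither case is there a pseudo-cube. So $\mathrm{DS}=1$, and Lemma C.1 gives part 1.

The examples $((\Gamma,x),\Gamma^x)$ lie on the graph of $h_1$, and any finite set of them is independent, with witnesses $s_x$. Hence $\mathrm{Cur}=\infty$. Take the uniform distribution on the first $r\ge n/\eta$ of them. If the sample omits the example indexed by $x$, then every power of $s_x$ fixes the sample and the input $(\Gamma,x)$. An equivariant algorithm therefore predicts the infinitely many distinct labels $s_x^j\Gamma^x$ with equal probability, which must be zero. It is almost surely wrong on every omitted example, so its risk is at least $1-n/r$. □

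*Proof of Corollary 5.3.* A learnable class has finite DS dimension. If $\mathcal G$ is amenable, Proposition 5.1 and Theorem 4.1 show that the class is equivariantly learnable. A non-amenable connected Lie group contains a discrete free subgroup of rank two (Rickert, 1967), so Theorem 5.2 applies. □

## C ADDITIONAL RESULTS

The following tools for classification are known. We prove them in the forms used above.

For $F\subseteq\mathcal Y^n$, an *edge in direction $i$* is a maximal subset of $F$ whose members agree outside coordinate $i$. Edges in different directions are regarded as distinct, so each member of $F$ lies in exactly $n$ edges.

**Lemma C.1** (after Pabbaraju, 2026). Suppose that no projection of $F$ to more than $D$ coordinates contains a pseudo-cube. Then each edge can be assigned to at most one of its members so that every member of $F$ receives at least $n-D$ edges. Consequently, a class of DS dimension $D$ has an algorithm with expected risk at most $D/(m+1)$ from $m$ examples, on every realisable distribution.

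*Proof.* Let $V\subseteq F$ be finite, and consider its projection $V_I$ to a set $I$ of more than $D$ coordinates. Suppose that a real function on $V_I$ is orthogonal to every function that ignores some coordinate. Then it sums to zero on each edge of $V_I$, so its support is empty or a pseudo-cube. It must therefore vanish. By downward induction on $|I|$, the space $\mathbb R^V$ is spanned by functions of at most $D$ coordinates. Choose a basis of such functions.

Let $e_i$ be the number of edges in direction $i$ that meet $V$. The functions on $V$ that ignore coordinate $i$ form a space of dimension $e_i$, and each basis function ignores at least $n-D$ coordinates. Hence $\sum_ie_i\ge(n-D)|V|$. This is Hall's condition for the assignment. It is sufficient even for infinite $F$, because each member lies in finitely many edges (Hall, 1948).

For the algorithm, fix an assignment for the restriction of the class to each finite set of inputs. If the test input has been seen, repeat its label. Otherwise a consistent sample determines an edge of the restriction to the training and test inputs, and we predict according to the member that receives it. In all other cases predict arbitrarily. At most $D$ of any $m+1$ consistent examples are predicted wrongly from the others. Exchangeability gives the bound. □

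Below, a *majority vote* returns a label predicted by more than half of the voters, and abstains if there is none.

**Lemma C.2** (after Aden-Ali et al., 2023). Given $2s$ examples from a realisable distribution, let $f_t$ be the output of an $M$-rule on the first $t$ of them. With probability at least $1-\delta$, the majority vote of $f_s,\dots,f_{2s-1}$ has risk at most $8(M+\log(1/\delta))/s$.

*Proof.* Let $\xi_t$ indicate that $f_t$ errs on example $t+1$. All sums are over $s\le t<2s$.

Condition on the multiset of the first $t+1$ examples and on all later examples. This determines $\xi_{t'}$ for $t'>t$, and $\xi_t=1$ has conditional probability at most $M/(t+1)$. Iterating gives $\mathbb E\exp(\sum\xi_t)\le\mathrm e^{2M}$.

Conditioning instead on the first $t$ examples, $\xi_t$ has mean $R(f_t)$, so $\mathrm e^{-\xi_t}$ has mean at most $\mathrm e^{-R(f_t)/2}$. Hence $\mathbb E\exp(\sum(R(f_t)/2-\xi_t))\le1$.

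By Cauchy–Schwarz, $\mathbb E\exp(\sum R(f_t)/4)\le\mathrm e^M$. Markov's inequality gives $\sum R(f_t)\le4(M+\log(1/\delta))$ with probability at least $1-\delta$. The risk of the vote is at most twice the average risk. □

**Lemma C.3** (after David et al., 2016). Take an $M$-rule, with $M$ a positive integer, and a sample $S$ of size $n$. Put $r=\lceil18\log(2n)\rceil$ and $q=3Mr$. For $I\in[n]^q$, split the examples indexed by $I$ into $r$ consecutive blocks of size $3M$, and let $f_I$ be the majority vote of the rule trained on each block. For every consistent subsequence of $S$, some $f_I$ is correct on all of it.

*Proof.* We may assume that the subsequence is non-empty. Under any distribution on it, the rule trained on $3M$ independent draws has expected risk less than $1/3$. By the minimax theorem, there is a distribution over blocks under which each example of the subsequence is predicted correctly with probability at least $2/3$. Draw $r$ blocks independently from it. By Hoeffding's inequality, the vote errs on a given example with probability at most $\mathrm e^{-r/18}\le1/(2n)$. A union bound finishes the proof. □
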